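\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\wit}{wit}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Adversarial Laws of Large Numbers Below the $1/\eps^2$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random sample of $O(d/\eps^2)$ points from an adaptively chosen stream estimates, to within $\eps$, the frequency of every set in a family of Littlestone dimension $d$. \citet{alon21} proved this and asked whether a matching lower bound holds for every family. We show that it does for samplers that ignore the contents of the stream, and that for unrestricted samplers it holds for no family. Every family of dual Littlestone dimension $d^*$ has a deterministic sampler of size $\tilde O(\eps^{-(2-2^{-d^*})})$, and this exponent is optimal for every $d^*\ge1$. As a function of $d$, the optimal exponent is $2-2^{-2^{\Theta(d)}}$. The main step shows that every Littlestone family has online discrepancy $O(T^{1/2-c})$ against an adaptive adversary, for some $c>0$. It builds on the analysis of \emph{follow the regularized leader} that \citet{rkr25} gave for online conformal prediction.
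\end{abstract}

\section{Introduction}

A standard way to summarize a long stream $x_1,\ldots,x_n$ is to retain a small sample of it. Given a family $\cH$ of sets, the sample is an \emph{$\eps$-approximation} if every $h\in\cH$ has the same frequency in the sample as in the stream, up to an error of $\eps$. When the stream is fixed in advance and $\cH$ has VC dimension $v$, a random sample of size $\Theta(v/\eps^2)$ is what this takes. A carefully chosen sample can be much smaller: \citet{mww93} showed that $\tilde O(\eps^{-2v/(v+1)})$ points always suffice. Their construction has to see the whole stream.

\citet{by20} introduced a model in which the stream reacts to the sampler. The sampler decides on each point as it arrives, and an adversary sees the decision before choosing the next point. \citet{alon21} showed that a sample size independent of $n$ is possible exactly when $\cH$ has finite Littlestone dimension $d$. In that case a uniform sample of size $O((d+\log(1/\delta))/\eps^2)$ succeeds with probability $1-\delta$.

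Their lower bounds are less complete. For \emph{oblivious} samplers, whose decisions do not depend on the stream, VC theory gives a matching bound when $v$ and $d$ are of the same order. For unrestricted samplers they prove a bound of $\Omega(d/\eps^2)$ using particular families with no small $\eps$-approximations at all. By the theorem of \citet{mww93}, such families must vary with $\eps$. For an arbitrary family they prove only $\Omega(d)$, and they leave open whether the full lower bound holds for every family, as it does in the statistical setting \citep[Section 2.1.1]{alon21}. We divide the problem into three questions:
\begin{enumerate}
\item Do oblivious samplers need $\Omega((d+\log(1/\delta))/\eps^2)$ points for every family?
\item Unrestricted samplers can beat the rate $1/\eps^2$ on a finite family by stratifying. Is there any fixed Littlestone family on which they cannot beat it?
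\item If not, what is the optimal exponent of $1/\eps$? Is it the offline exponent, with $d$ in place of $v$?
\end{enumerate}
We settle all three.

\subsection{Our Results}

\subsubsection{Oblivious Samplers}
The answer to the first question is yes. For every family with $d\ge2$, the sample complexity of oblivious sampling is $\Theta((d+\log(1/\delta))/\eps^2)$ (Theorem~\ref{thm:obl}). The condition $d\ge 2$ excludes trivial families such as $\{\emptyset,X\}$.

\subsubsection{Unrestricted Samplers}
\paragraph{Upper Bounds} Our main result answers the second question in the negative. Let $\cH$ have Littlestone dimension $d$ and dual Littlestone dimension $d^*$, and let $\rho=\min\{d^*,2^{10d}\}$. We give a deterministic sampler that always returns an $\eps$-approximation of size
\[
O\bigl(\eps^{-(2-2^{-\rho})}\log^6(1/\eps)\bigr),
\]
with a constant that depends only on $d$ (Theorem~\ref{thm:sampler}). It comes from an online coloring algorithm whose discrepancy after $T$ points is $O(T^{\alpha_\rho}\log^3T)$, where
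\[
\alpha_\rho=\frac{2^\rho-1}{2^{\rho+1}-1}<\frac12
\]
(Theorem~\ref{thm:disc}). To our knowledge, the best previous bounds for general Littlestone families were the sample size $O(d/\eps^2)$ and the discrepancy $O(\sqrt{dT})$ of \citet{alon21}.

\paragraph{Lower Bounds} For each $s\ge1$, the axis-parallel hyperplanes in $\mathbb Z^s$ have $d^*=s$, and we show that they require $\Omega(\eps^{-(2-2^{-s})})$ points, even from randomized samplers (Theorem~\ref{thm:lower}). So the optimal exponents for $d^*=1,2,3,\ldots$ are exactly $3/2,7/4,15/8,\ldots$. In terms of $d$, the optimal exponent falls short of $2$ by $2^{-2^{\Theta(d)}}$, far less than the offline gap $2/(v+1)$. We also show that every infinite family requires $\Omega(\eps^{-3/2})$ points (Corollary~\ref{cor:main}).

\paragraph{From Coverage to Sampling} \citet{rkr25}, generalizing \citet{gc21}, observed that the optimality condition of follow the regularized leader (FTRL) identifies the accumulated coverage error of each group with a coordinate of the regularizer's gradient at the current iterate. One can therefore bound the error by bounding the iterate, using the sign of the update, and regret plays no part. For the group of all rounds this gives a constant error. For general groups their bound grows as $\sqrt T$.

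We use this method with a regularizer that treats the two kinds of group differently. If every group but the full one is active in at most $m$ rounds, then all of them, including the full one, have error $\tilde O(\sqrt m)$. We then show how to split any stream online into one substream of this kind and a few substreams on which the family is simpler.

Our results concern a fixed family as $\eps\to0$. The constants grow quickly with $d$, and we make no claim of computational efficiency. Decisions are irrevocable, as in the main model of \citet{alon21}, and our lower bounds do not cover samplers that may delete points.

\subsection{Additional Related Work}
For real vectors, an adaptive adversary forces discrepancy $\Omega(\sqrt T)$ already in two dimensions (see \citealp{bn26}), so our upper bound depends on the functions being binary. The closest earlier rate below $\sqrt T$ that we know is for the carpool problem. There \citet{ajtai98} proved a lower bound of $\Omega(T^{1/3})$, and \citet{bpss26} recently matched it. Our lower bound for unrestricted samplers, like these lower bounds, tracks the growth of a squared error.

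Several of our tools are borrowed. The block argument for oblivious samplers adapts the regret lower bound of \citet{bps09}. The hyperbolic cosine potential goes back to \citet{spencer77}, and repeated halving is the usual route from discrepancy to approximations \citep{mww93}. The weights in Lemma~\ref{lem:filter} follow the online set cover algorithm of \citet{aaabn09}. Our notion of rank is a uniform version of a local rank of \citet{shelah90}. \citet{hl26} recently bounded $d^*$ by a single exponential in $d$, which also yields a rank bound of $2^{O(d)}$. We prove the rank bound directly to keep the paper self-contained.

\section{Definitions}

Let $\cH$ be a nonempty family of subsets of a domain $X$. We identify sets with their indicator functions, and $\log$ is to base $2$.

\subsection{Sampling and Discrepancy}
The sampling game lasts $n$ rounds, with $n$ known to both players. In round $t$:
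\begin{enumerate}
\item The adversary, who has seen all earlier decisions, presents $x_t\in X$.
\item The sampler decides irrevocably whether to put $t$ in its sample $S$.
\end{enumerate}
Both players may use private randomness. A sampler is \emph{oblivious} if it privately draws $S$ before the game starts.

\begin{definition}[Approximation, Sample Complexity]
A nonempty $S\subseteq[n]$ is an \emph{$\eps$-approximation} if
\[
\Bigl|\frac1{|S|}\sum_{t\in S}h(x_t)-\frac1n\sum_{t=1}^nh(x_t)\Bigr|\le\eps\qquad\text{for all }h\in\cH .
\]
Let $k(\cH,\eps,\delta)$ be the least $k$ such that, for every $n$, some sampler obtains an $\eps$-approximation of size at most $k$ with probability at least $1-\delta$ against every adversary. Define $k_{\rm obl}(\cH,\eps,\delta)$ in the same way for oblivious samplers.
\end{definition}

\begin{definition}[Painter, Discrepancy]
A \emph{painter} assigns a sign $\sigma_t\in\{\pm1\}$ to each point $x_t$ on arrival. The \emph{discrepancy} of a set $h$ after $T$ points is $|\sum_{t\le T}\sigma_th(x_t)|$.
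\end{definition}

\subsection{Dimension and Rank}
\begin{definition}[Littlestone Dimension]
Consider a complete binary tree in which each internal node is labeled by a point and has outgoing edges labeled $0$ and $1$. It is \emph{shattered} by $\cH$ if the labels along each root-to-leaf path agree with some $h\in\cH$. The largest depth of a shattered tree is $\Ldim(\cH)$, and $\Ldim(\emptyset)=-1$. The \emph{dual dimension} of $Y\subseteq X$ is the Littlestone dimension of the family of sets $\{h\in\cH:x\in h\}$, $x\in Y$. We write $d^*$ for the dual dimension of $X$.
\end{definition}

We use the following known facts about a family $V$ with $0\le\Ldim(V)=d<\infty$.
\begin{itemize}
\item[(F1)] For every $x$, one of $\{h\in V:x\in h\}$ and $\{h\in V:x\notin h\}$ has dimension less than $d$. Some subfamily $\wit(V)\subseteq V$ of size $2^d$ has dimension $d$. Both statements follow from the definition.
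\item[(F2)] The optimal mistake bound for learning $V$ online is $d$ \citep{littlestone88}. Running two learners in succession gives $\Ldim(V\cup V')\le\Ldim(V)+\Ldim(V')+1$.
\item[(F3)] An \emph{expert} is a deterministic rule that outputs a bit after each prefix $x_1,\ldots,x_t$. For every $T$ there is a set of at most $\sum_{i\le d}\binom Ti\le(T+1)^d$ experts such that, for every $h\in V$ and every sequence of at most $T$ points, one of them outputs $h(x_t)$ for all $t$ \citep{bps09}.
\item[(F4)] Any $N$ members of $V$ divide the domain into at most $(N+1)^{2^{d+1}}$ atoms. This is the Sauer--Shelah lemma, since the dual VC dimension is less than $2^{d+1}$ \citep{assouad83}.
\end{itemize}

Our algorithm recurses on the following parameter.

\begin{definition}[Rank]
Fix $\cH$ and an integer $C\ge1$. A set $Y\subseteq X$ has \emph{$C$-rank at most $-1$} if it is empty. For $\rho\ge0$, it has \emph{$C$-rank at most $\rho$} if it can be partitioned into at most $C$ parts so that, for every part $Z$ and every $h\in\cH$, one of $Z\cap h$ and $Z\setminus h$ has $C$-rank at most $\rho-1$.
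\end{definition}

By induction, this property passes to subsets of $Y$ and to larger values of $\rho$ and $C$.

\section{Lower Bounds for Oblivious Samplers}

We first show that among oblivious samplers, uniform sampling is optimal for every family.

\begin{theorem}\label{thm:obl}
If $2\le\Ldim(\cH)=d<\infty$, $0<\eps\le1/32$ and $0<\delta\le1/50$, then
\[
k_{\rm obl}(\cH,\eps,\delta)=\Theta\Bigl(\frac{d+\log(1/\delta)}{\eps^2}\Bigr),
\]
with absolute constants.
\end{theorem}
\begin{proof}[Proof Sketch]
The upper bound is due to \citet{alon21}. For the lower bound, the adversary walks down a shattered tree. At each node it mixes the node's point at random with a fixed reference point, until about $1/\eps^2$ points have been sampled. It then moves to the child indicated by the sign of the sampling error. The errors of all levels add up on the set at the final leaf. The full proof is in the appendix.
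\end{proof}

This argument needs the sampler to be blind to the mixing. A sampler that looks at the points can correct its past errors, and we turn to this next.

\section{Discrepancy Guarantees Through FTRL}

Suppose that in each round we receive a vector of memberships in $N$ binary groups. We append a coordinate $g_{t,0}=1$ for the group of all rounds, call the result $g_t$, and write $D_t=\sum_{u\le t}\sigma_ug_u$.

\begin{algorithm}[h]
\caption{FTRL with one full group and many small groups}\label{alg:ftrl}
\begin{algorithmic}
\STATE \textbf{Input:} size bound $m\ge1$. Set $\lambda=1/\sqrt m$.
\FOR{$t=1,2,\ldots$}
\STATE Receive $g_t$. Set $w_{t,0}=1$, and $w_{t,i}=\exp(-\lambda^2\sum_{u\le t}g_{u,i})$ for $i\in[N]$.
\STATE Let $R_t(\theta)=\lambda^{-1}\sum_{i=0}^N\int_0^{\theta_i}\arsinh(v/w_{t,i})\,dv$.
\STATE Choose $\theta_t=\arg\min_\theta\,\{R_t(\theta)-\langle\theta,D_{t-1}\rangle\}$.
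\STATE Output $\sigma_t=-1$ if $\langle\theta_t,g_t\rangle\ge0$, and $\sigma_t=+1$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The vector $-\sigma_tg_t$ is a subgradient at $\theta_t$ of $|\langle\theta,g_t\rangle|$, which is twice the median pinball loss against the score $0$. Algorithm~\ref{alg:ftrl} is therefore the group conditional algorithm of \citet{rkr25} with a time-varying regularizer.

\begin{lemma}\label{lem:ftrl}
Suppose there are at most $T$ rounds and $\sum_tg_{t,i}\le m$ for each $i\in[N]$. Then for every $t$ and every $i\in\{0,1,\ldots,N\}$, Algorithm~\ref{alg:ftrl} satisfies
\[
|D_{t,i}|\le\sqrt m\,\bigl(1+\ln(2(N+T+1))\bigr).
\]
\end{lemma}
\begin{proof}
The optimality condition is $\nabla R_t(\theta_t)=D_{t-1}$. Writing $a_i=\lambda D_{t-1,i}$, it says that $\theta_{t,i}=w_{t,i}\sinh a_i$. We measure the size of the iterates by
\[
\Phi_t=\sum_{i=0}^Nw_{t,i}\cosh(\lambda D_{t,i}),\qquad\Phi_0=N+1 .
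\]
Let $\kappa=\cosh\lambda-1$. Since $\lambda\le1$, we have $\kappa\le\min\{1,\sinh\lambda\}$, and comparing power series gives $1+2\kappa\le e^{\lambda^2}$. By the addition formula and the choice of $\sigma_t$,
\[
\Phi_t-\Phi_{t-1}=\sum_{i:\,g_{t,i}=1}\bigl((1+\kappa)w_{t,i}-w_{t-1,i}\bigr)\cosh a_i-\sinh\lambda\cdot|\langle\theta_t,g_t\rangle| .
\]
The last term satisfies
\[
-\sinh\lambda\cdot|\langle\theta_t,g_t\rangle|\le-\kappa|\langle\theta_t,g_t\rangle|\le-\kappa|\sinh a_0|+\kappa\sum_{i\ge1:\,g_{t,i}=1}w_{t,i}\cosh a_i .
\]
Thus coordinate $0$ contributes at most $\kappa(\cosh a_0-|\sinh a_0|)\le1$. An active coordinate $i\ge1$ contributes at most $((1+2\kappa)e^{-\lambda^2}-1)w_{t-1,i}\cosh a_i\le0$. Hence $\Phi_t\le N+T+1$. Every weight is at least $1/e$, so $e^{\lambda|D_{t,i}|}\le2e(N+T+1)$.
\end{proof}

The point of the lemma is its bound for $i=0$, a group that may be active in far more than $m$ rounds. It lets us balance the \emph{complements} of small groups as accurately as the small groups themselves.

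\section{Sampling Below the $1/\eps^2$ Rate}

To apply Lemma~\ref{lem:ftrl} to a general family, we need two combinatorial lemmas, both proved in the appendix. The first bounds the depth of the recursion.

\begin{lemma}\label{lem:rank}
Let $\Ldim(\cH)=d<\infty$. Then $X$ has $1$-rank at most $d^*$, and it has $C$-rank at most $2^{10d}$ for some $C$ depending only on $d$. If $\cH$ is finite, then $X$ has $C$-rank at most $0$ for some $C$.
\end{lemma}

The second says that by diverting the points of a few sets, chosen online, we can make every set small on the rest of the stream.

\begin{lemma}\label{lem:filter}
Let $\cE$ be a nonempty family with $\Ldim(\cE)\le d$, and let $T,m\ge1$. There is a deterministic online procedure that maintains a growing list of members of $\cE$ with the following guarantee. Call a point \emph{kept} if it lies in no set listed before its arrival. On every stream of at most $T$ points,
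\begin{enumerate}
\item the list has $O((T/m)\log^3(2T))$ members, and
\item every $E\in\cE$ contains $O(m\log(2T))$ kept points, counted with multiplicity.
\end{enumerate}
The constants depend only on $d$.
\end{lemma}
\begin{proof}[Proof Sketch]
Using (F1), we grow a pool of polynomially many members of $\cE$ so that all but $d$ of the kept points of any $E$ are covered by a bounded number of pool members. Each pool member has a weight exponential in its number of kept points. We list enough sets to cover every point of large weight. Kept points then have small weight, so the total weight stays bounded, and this gives both claims.
\end{proof}

Combining Lemmas~\ref{lem:ftrl} and~\ref{lem:filter} gives the discrepancy bound.

\begin{theorem}\label{thm:disc}
Suppose that $\Ldim(\cH)=d<\infty$ and that $Y\subseteq X$ has $C$-rank at most $\rho$, where $\rho\ge0$. There is a deterministic painter for streams from $Y$ such that, simultaneously for all $T\ge1$ and all $h\in\cH\cup\{X\}$,
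\[
\Bigl|\sum_{t\le T}\sigma_th(x_t)\Bigr|\le A\,T^{\alpha_\rho}\log^3(2T).
\]
The constant $A$ depends only on $d$, $C$ and $\rho$.
\end{theorem}
\begin{proof}
We use induction on $\rho$. At the cost of a factor $C$, we run a separate painter on each part of $Y$, so fix a part $Z$. If $\rho=0$, every $h$ is constant on $Z$, and alternating the signs gives discrepancy at most $1$.

Let $\rho\ge1$, and write $\alpha=\alpha_\rho$ and $\beta=\alpha_{\rho-1}$. Then $\alpha\ge1/3$ and $\alpha(3-2\beta)=1$. It suffices to treat streams of length at most $T$ for a known $T$, since restarting on blocks of length $1,2,4,\ldots$ then loses only a constant factor.

For each $h\in\cH$, choose $E_h\in\{Z\cap h,Z\setminus h\}$ of $C$-rank at most $\rho-1$. By (F2), the family $\cE=\{E_h:h\in\cH\}$ has dimension at most $2d+1$. Run Lemma~\ref{lem:filter} on $\cE$ with $m=T^{2\alpha}\log^3(2T)$. The list has $O(T^{1-2\alpha})$ members, and every $E_h$ contains at most $M$ kept points, for a known integer $M=O(T^{2\alpha}\log^4(2T))$. We color the two kinds of points separately.

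\textbf{Kept points.} Run the $N\le(T+1)^{2d+1}$ experts for $\cE$ from (F3) on the kept points. Let $g_{t,i}$ be the output of expert $i$, replaced by $0$ if that expert has already output $M$ ones. Color the kept points by Algorithm~\ref{alg:ftrl} with size bound $M$. The replacement does not affect an expert that agrees with some $E_h$ throughout. So by Lemma~\ref{lem:ftrl}, $Z$ and every $E_h$ have discrepancy
\[
O(\sqrt M\log(2T))=O(T^\alpha\log^3(2T))
\]
on the kept points. The same holds for every $h\in\cH$, because $Z\cap h$ is either $E_h$ or $Z\setminus E_h$.

\textbf{Other points.} Send each remaining point to the first listed set that contains it. Every listed set has $C$-rank at most $\rho-1$ and runs its own painter, given by the induction hypothesis. Suppose that $J$ of them receive points, in numbers $t_1,\ldots,t_J\ge1$. By concavity,
\[
\sum_{j\le J}t_j^\beta\le J^{1-\beta}T^\beta=O\bigl(T^{(1-2\alpha)(1-\beta)+\beta}\bigr)=O(T^\alpha),
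\]
where the last step uses $\alpha(3-2\beta)=1$. So these points also contribute $O(T^\alpha\log^3(2T))$ to each discrepancy.
\end{proof}

Repeated halving turns the painter into a sampler whose size does not depend on $n$.

\begin{theorem}\label{thm:sampler}
Suppose that $\Ldim(\cH)=d<\infty$ and that $X$ has $C$-rank at most $\rho$, where $\rho\ge0$. For every $\eps\in(0,1/2]$ and every $n$, there is a deterministic sampler that always returns an $\eps$-approximation of size
\[
O\bigl(\eps^{-(2-2^{-\rho})}\log^6(1/\eps)\bigr).
\]
The constant depends only on $d$, $C$ and $\rho$. In particular, the bound holds for $\rho=\min\{d^*,2^{10d}\}$ with a constant depending only on $d$.
\end{theorem}
\begin{proof}
Let $\alpha=\alpha_\rho$, so that $1/(1-\alpha)=2-2^{-\rho}$. Let $f(u)=Au^\alpha\log^3(2u)$ be the bound of Theorem~\ref{thm:disc}. For $u\ge1$,
\[
\sum_{l\ge0}\frac{f(2^{l+1}u)}{2^lu}=O\bigl(u^{\alpha-1}\log^3(2u)\bigr).
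\]
So there is $u_0=O((\eps^{-1}\log^3(1/\eps))^{1/(1-\alpha)})$, with $u_0\ge1$, such that the sum is at most $\eps/2$ for all $u\in[u_0,2u_0]$. If $n<u_0$, sample everything. Otherwise put $n_i=n/2^i$ and choose $j\ge0$ with $n_j\in[u_0,2u_0)$.

Stream $0$ is the input. For $i<j$, a separate painter colors stream $i$, and the points it colors $+1$ form stream $i+1$. The sample is stream $j$. A point passes through all the painters when it arrives, so this is a valid sampler.

For $h\in\cH\cup\{X\}$, let $c_i(h)$ be the number of points of stream $i$ in $h$. We claim that for $i\le j$,
\begin{equation}\label{eq:halve}
\Bigl|\frac{c_i(h)}{n_i}-\frac{c_0(h)}n\Bigr|\le\sum_{i'<i}\frac{f(2n_{i'})}{n_{i'}}\le\frac\eps2 .
\end{equation}
The second inequality holds by the choice of $u_0$, and the first is trivial for $i=0$. If the claim holds for $i<j$, then taking $h=X$ shows that stream $i$ has at most $2n_i$ points. Hence $|2c_{i+1}(h)-c_i(h)|\le f(2n_i)$, and dividing by $n_i$ gives the claim for $i+1$.

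By \eqref{eq:halve} with $h=X$, the sample is nonempty and has fewer than $4u_0$ points. Moreover,
\[
\Bigl|\frac{c_j(h)}{c_j(X)}-\frac{c_j(h)}{n_j}\Bigr|\le\Bigl|1-\frac{c_j(X)}{n_j}\Bigr|\le\frac\eps2 .
\]
Together with \eqref{eq:halve}, this shows that the sample is an $\eps$-approximation. The last statement of the theorem follows from Lemma~\ref{lem:rank}.
\end{proof}

The exponent cannot be improved. Let $\cM_s$ consist of the hyperplanes
\[
G_{i,j}=\{x\in\mathbb Z^s:x_i=j\},\qquad i\in[s],\ j\in\mathbb Z .
\]
An $\eps$-approximation for $\cM_s$ is a sample that preserves the marginal frequencies of $s$ categorical attributes.

\begin{theorem}\label{thm:lower}
For every $s\ge1$, the family $\cM_s$ has $d^*=s$ and $\Ldim(\cM_s)\le1+\log s$. There is $c>0$, depending only on $s$, such that for all $\eps\in(0,1/4]$ and $\delta<1$,
\[
k(\cM_s,\eps,\delta)\ge c\,\eps^{-(2-2^{-s})}.
\]
\end{theorem}
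\begin{proof}[Proof Sketch]
A first phase commits the sampler to a sampling rate. In the second phase, the adversary rounds the sampler's running surplus, writes it with $s$ digits, and presents the digits as the next point. A linear combination of hyperplanes then imitates a real-valued weight equal to the surplus, and this weight accumulates a linear amount of error. Each radix is the square of the one before, which keeps the coefficients small, so some hyperplane has a large error. The full proof is in the appendix.
\end{proof}

\begin{corollary}\label{cor:main}
Fix $\delta\in[0,1)$. For a family of finite Littlestone dimension, let
\[
\gamma(\cH)=\limsup_{\eps\to0}\frac{\log k(\cH,\eps,\delta)}{\log(1/\eps)} .
\]
\begin{enumerate}
\item For $s\ge1$, the maximum of $\gamma(\cH)$ over families with $d^*\le s$ is $2-2^{-s}$.
\item For $d\ge1$, the supremum over families with $\Ldim(\cH)\le d$ lies between $2-2^{-(2^d-1)}$ and $2-2^{-2^{10d}}$.
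\item If $\cH$ is finite, then $\gamma(\cH)\le1$. If $\cH$ is infinite, then $k(\cH,\eps,\delta)=\Omega(\eps^{-3/2})$, and so $3/2\le\gamma(\cH)<2$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem:rank} and Theorem~\ref{thm:sampler}. The first two lower bounds are Theorem~\ref{thm:lower} for $\cM_s$ and $\cM_{2^d-1}$.

Now let $\cH$ be infinite, and start with $V=\cH$. At step $i$, choose a point $x_i$ on which the members of $V$ disagree. Let $b_i$ be a value that infinitely many of them take at $x_i$, choose $h_i\in V$ with $h_i(x_i)\ne b_i$, and replace $V$ by $\{h\in V:h(x_i)=b_i\}$. By Ramsey's theorem, we may pass to an infinite subsequence on which $b_i=b$ is constant and $h_j(x_i)=b'$ is constant over $j<i$.

If $b'\ne b$, then $h_j(x_i)=b$ exactly when $j>i$. Binary search then gives shattered trees of every depth, a contradiction. So $b'=b$, and on the points $x_i$ the sets $h_j$ are the singletons or their complements. Complementing a set does not change its approximation error. A sampler for $\cH$ therefore gives one for $\cM_1$, and Theorem~\ref{thm:lower} applies.
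\end{proof}

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:obl}]
\citet[Theorem 2.3]{alon21} prove the upper bound for the uniform sampler. For the lower bound, let $k=k_{\rm obl}(\cH,\eps,\delta)$ and $n=2k$. Take a shattered tree of depth $d$ with root point $x^\circ$. The subtree below the root's $0$-edge has depth $d-1$, and each of its paths agrees with a set that omits $x^\circ$.

\textbf{The adversary.} Fix an integer $m\ge1$. The adversary starts at the root of this subtree. In round $t$ it draws a uniform sign $\xi_t$. It presents the point of its current node if $\xi_t=1$, and $x^\circ$ otherwise. A \emph{block} of rounds ends when $m$ of its points have been sampled, or when the game ends. Let $W_i$ be the sum of $\xi_t$ over the sampled rounds of block $i$, and let $\eta_i$ be the sign of $W_i$, with ties broken by a fair coin. After block $i$, the adversary follows the edge labeled $(1+\eta_i)/2$. If it reaches a leaf, it plays arbitrarily from then on.

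\textbf{The error.} Condition on $S$, which determines the blocks and is independent of the coins. We may assume $1\le|S|\le k$, since otherwise the sampler fails. Suppose that $k<m(d-1)$. Then there are at most $d-1$ blocks, so some $h\in\cH$ satisfies $h(x_t)=(1+\eta_{i(t)})(1+\xi_t)/4$ for all $t$, where $i(t)$ is the block of round $t$.

Put $a_t=\mathbf 1[t\in S]/|S|-1/n$, so that $\sum_ta_t=0$, and put $W=\sum_i|W_i|$. The signed error $\Delta=\sum_ta_th(x_t)$ satisfies
\[
4\Delta=\Bigl(\frac1{|S|}-\frac1n\Bigr)W-\frac1n\sum_{t\notin S}\eta_{i(t)}\xi_t+\sum_ta_t(\eta_{i(t)}+\xi_t).
\]
Negating all coins fixes the first two terms and negates the third. Negating only the $\xi_t$ with $t\notin S$ fixes the first term and negates the second. Since $1/|S|-1/n\ge1/(2|S|)$, it follows that
\begin{equation}\label{eq:sym}
\Pr[\Delta>\eps]\ge\tfrac14\Pr\bigl[W>8\eps|S|\bigr].
\end{equation}

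\textbf{Dependence on $d$.} Take $m=\lfloor1/(768\eps^2)\rfloor\ge1$, and let block $i$ contain $k_i\le m$ sampled points. We have $\mathbb EW_i^2=k_i$ and $\mathbb EW_i^4\le3k_i^2$, so H\"older's inequality gives $\mathbb E|W_i|\ge\sqrt{k_i/3}$. Therefore
\[
\mathbb EW\ge\frac{|S|}{\sqrt{3m}}\ge16\eps|S|,\qquad\mathbb EW^2\le\Bigl(\sum_i\sqrt{k_i}\Bigr)^2\le3(\mathbb EW)^2 .
\]
By the Paley--Zygmund inequality, $\Pr[W>8\eps|S|]\ge1/12$. If $k<m(d-1)$, then by \eqref{eq:sym} the sampler fails with probability at least $1/48>\delta$. So $k\ge m(d-1)=\Omega(d/\eps^2)$.

\textbf{Dependence on $\delta$.} Take $m=k+1$, so that \eqref{eq:sym} applies with $W=|\sum_{t\in S}\xi_t|$. By the standard lower bound on binomial tails, a sum of $r\ge1$ uniform signs exceeds $\zeta r$ with probability at least $\exp(-O(1+\zeta^2r))$, for $0<\zeta\le1/4$. With $\zeta=8\eps$, this gives $\ln(1/\delta)=O(1+\eps^2k)$. We have already shown that $\eps^2k=\Omega(1)$, so $k=\Omega(\log(1/\delta)/\eps^2)$.
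\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
If $Y$ is nonempty, then (F1) applied to the dual family shows that for each $h$, one of $Y\cap h$ and $Y\setminus h$ has smaller dual dimension than $Y$. The first claim follows by induction. For the last claim, partition $X$ into the atoms of $\cH$. This also covers $d=0$, so assume $d\ge1$.

A \emph{chain} of length $j$ consists of points $a_1,\ldots,a_j$ and sets $f_1,\ldots,f_j$, each the symmetric difference of two members of $\cH$, such that $a_l\in f_i$ exactly when $l\ge i$. Its \emph{region} is $f_1\cap\cdots\cap f_j$. The empty chain has region $X$.

Let $L=10d$, and suppose that a chain of length $2^L$ exists. Binary search gives a tree of depth $L$ shattered by the $f_i$. By (F3), the labels along each path are the exclusive-or of the outputs of two experts for $\cH$. A fixed pair of experts agrees with only one path, because two paths present the same points up to the node where they separate. Hence
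\[
2^{10d}\le\Bigl(\sum_{i\le d}\binom Li\Bigr)^2\le(10e)^{2d}<2^{10d},
\]
a contradiction. So the maximum length $M$ of a chain is less than $2^{10d}$.

Let $C=2^{2^M}$. We show by downward induction on $j\le M$ that the region $Y$ of any chain of length $j$ has $C$-rank at most $M-j$. Group the members of $\cH$ by their values on $a_1,\ldots,a_j$, and choose a representative of each of the at most $2^j$ groups. The representatives divide $Y$ into at most $C$ atoms, which are our parts.

Fix a part $Z$ and a set $h$ with representative $h'$. Since $h'$ is constant on $Z$, the set $E=Z\cap(h\triangle h')$ is one of $Z\cap h$ and $Z\setminus h$. If $E$ is empty, it has $C$-rank at most $M-j-1$. Otherwise, $f_{j+1}=h\triangle h'$ and any $a_{j+1}\in E$ extend the chain. Then $j<M$ and $E$ lies in the region of the longer chain, so again $E$ has $C$-rank at most $M-j-1$. Taking $j=0$ finishes the proof.
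\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Let $y_1,y_2,\ldots$ be the kept points in order. The procedure runs stage $1$ at the start, and stage $t+1$ immediately after $y_t$ arrives. There are at most $T+1$ stages.

\textbf{The pool.} For a set $I$ of indices, let $V_I=\{E\in\cE:y_i\in E\text{ for all }i\in I\}$. Fix a choice of $\wit(V)$ for each $V\subseteq\cE$, with $\wit(\emptyset)=\emptyset$. The pool at stage $t$ is
\[
\cF_t=\bigcup\bigl\{\wit(V_I):I\subseteq[t-1],\ |I|\le d\bigr\}.
\]
The pools are nested, and each has at most $N=2^d(T+1)^d$ members. For $F\in\cF_t$, define
\[
q_t(F)=|\{i<t:F\in\cF_i,\ y_i\in F\}|,\qquad w_t(F)=\frac1N\Bigl(1+\frac1m\Bigr)^{q_t(F)} .
\]
Set $w_t(F)=0$ for $F\notin\cF_t$, and set $w_0=0$. Each $w_t(F)$ is nondecreasing in $t$. For a weight function $\nu$, write $|\nu|=\sum_F\nu(F)$ and $\nu[y]=\sum_{F\ni y}\nu(F)$.

\textbf{The list.} Let $\ell=\lfloor\log(T+1)\rfloor+1$ and $\tau=m/(T\ell)$. Let $t'$ be $t$ minus the largest power of two dividing $t$, and put $\nu_t=w_t-w_{t'}\ge0$. At stage $t$ we list members of $\cF_t$ that together cover every point $y$ with $\nu_t[y]\ge\tau$.

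If $|\nu_t|<\tau$, there are no such points and we list nothing. Otherwise these points form at most $P=(N+1)^{2^{d+1}}$ atoms of $\cF_t$, by (F4). A set drawn in proportion to $\nu_t$ contains each of these atoms with probability at least $\tau/|\nu_t|$. So some set covers at least this fraction of the uncovered atoms, and a greedy choice covers them all with at most $(|\nu_t|/\tau)(1+\ln P)$ sets.

\textbf{The total weight.} By the binary expansion of $t$, the function $w_t$ is a sum of at most $\ell$ of the functions $\nu_u$ with $u\le t$. Since $y_t$ is kept, $\nu_u[y_t]<\tau$ for all $u\le t$. Hence $w_t[y_t]\le m/T$, and
\[
|w_{t+1}|-|w_t|=\frac{w_t[y_t]}m+\frac{|\cF_{t+1}\setminus\cF_t|}N\le\frac1T+\frac{|\cF_{t+1}\setminus\cF_t|}N .
\]
As $|w_1|=|\cF_1|/N$, we get $|w_t|\le2$ at every stage.

\textbf{The first claim.} The intervals $(t',t]$ have at most $\ell$ different lengths, and those of the same length are disjoint. So $\sum_t|\nu_t|\le2\ell$. The list therefore has at most
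\[
\frac{2\ell}\tau(1+\ln P)=O\bigl((T/m)\log^3(2T)\bigr)
\]
members.

\textbf{The second claim.} Since $w_t(F)\le2$ and $(1+1/m)^m\ge2$, we always have $q_t(F)\le m\log(2N)$. Fix $E\in\cE$. Start with $I=\emptyset$ and scan the kept points $y_t\in E$ in order. Whenever $y_t$ lies in no member of $\wit(V_I)$, add $t$ to $I$.

When this happens, the members of $V_I$ that omit $y_t$ include $\wit(V_I)$, so they have the same dimension as $V_I$. By (F1), $\Ldim(V_{I\cup\{t\}})<\Ldim(V_I)$. Since $E\in V_I$ throughout, we add at most $d$ indices. Every other kept point $y_t\in E$ lies in some $F\in\wit(V_I)\subseteq\cF_t$, and so it is counted in the final value of $q(F)$. At most $(d+1)2^d$ sets $F$ occur in this way. Hence $E$ contains at most $d+(d+1)2^dm\log(2N)$ kept points.
\end{proof}

For the proof of Theorem~\ref{thm:lower}, let $\star=(-2,\ldots,-2)$ and $G=\mathbb Z^s\setminus G_{1,-2}$. We first treat a known sampling rate $p$.

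\begin{lemma}\label{lem:rate}
For each $s\ge1$ there is $c_s>0$ with the following property. Let $0<p\le1/2$ and $pT\ge1$. There is a deterministic adversary that presents $T$ points from $\mathbb Z_{\ge0}^s\cup\{\star\}$ such that, for any decisions $z_t\in\{0,1\}$, some $h\in\cM_s\cup\{G\}$ has error
\[
\Bigl|\sum_{t\le T}(z_t-p)h(x_t)\Bigr|\ge c_s(pT)^{\alpha_s}.
\]
\end{lemma}
\begin{proof}
Write $e_t=z_t-p$ and $Q_t=\sum_{u\le t}e_u$. The adversary fixes $B>0$ and presents points of $\mathbb Z^s_{\ge0}$ until the first time that $|Q_t|\ge B$. It then \emph{stops} and presents only $\star$. If it stops, then $G$ has error at least $B$.

With $B=1/4$ it always stops: a decision $z_t=1$ moves $Q$ by at least $1/2$, and if there is no such decision then $|Q_T|=pT\ge1$. This proves the lemma when $pT$ is below any fixed constant depending on $s$.

Now let $1\le B\le pT/2$. Put $b=\lceil(64B)^{1/(2^s-1)}\rceil$ and $P_i=b^{2^i-1}$ for $0\le i\le s$. Let $b_i=P_i/P_{i-1}$, which equals $bP_{i-1}$. As long as the adversary has not stopped, the integer $v_t=\lfloor32(Q_{t-1}+B)\rfloor$ lies in $[0,P_s)$. The adversary presents the vector $x_t$ of its digits, defined by
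\[
v_t=\sum_{i=1}^sx_{t,i}\frac{P_s}{P_i},\qquad 0\le x_{t,i}<b_i .
\]
Suppose that $|Q_t|<B$ for all $t\le T$ and that every $G_{i,j}$ has error less than $B$. We estimate $\sum_tv_te_t$ in two ways. Since $x_{t,i}=\sum_{0\le j<b_i}j\,G_{i,j}(x_t)$,
\[
\Bigl|\sum_tv_te_t\Bigr|\le B\sum_{i=1}^s\frac{P_s}{P_i}\cdot\frac{b_i^2}2=\frac s2\,b^{2^s}B .
\]
On the other hand, $\sum_tz_t=pT+Q_T\ge pT/2$, and each $z_t=1$ gives $e_t^2\ge1/4$. So
\[
\sum_tQ_{t-1}e_t=\frac12\Bigl(Q_T^2-\sum_te_t^2\Bigr)\le\frac{B^2}2-\frac{pT}{16}.
\]
Rounding down increases $v_te_t$ by at most $p$, because $e_t\ge-p$. Therefore
\[
\sum_tv_te_t\le32\Bigl(\frac{B^2}2-\frac{pT}{16}\Bigr)+32B^2+pT=48B^2-pT .
\]
Now $b\le2(64B)^{1/(2^s-1)}$ and $1+2^s/(2^s-1)=1/\alpha_s>2$. Combining the two estimates gives
\[
pT\le48B^2+\frac s2\,b^{2^s}B\le C_sB^{1/\alpha_s}
\]
for a constant $C_s\ge48$. If $pT\ge2C_s$, then $B=(pT/(2C_s))^{\alpha_s}$ lies in $[1,pT/2]$ and violates this inequality. With this choice of $B$, some set has error at least $B$.
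\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each point lies in exactly $s$ members of $\cM_s$. A learner for the dual family that predicts $0$ on every unseen hyperplane makes at most $s$ mistakes, so $d^*\le s$ by (F2). All $2^s$ patterns of membership in $G_{1,0},\ldots,G_{s,0}$ occur, so $d^*=s$. In a shattered tree of depth $d$, the root point lies in at least $2^{d-1}$ distinct sets, so $d\le1+\log s$.

Let $k=k(\cM_s,\eps,\delta)$, $T=2k$ and $n=2T$. The adversary first presents $T$ copies of $(-1,\ldots,-1)$. Suppose that $a$ of them are sampled. If $a=0$ or $a>k$, it presents the origin from then on, and the sampler fails, either on $G_{1,-1}$ or by exceeding its size. Otherwise it sets $p=a/T\le1/2$ and plays the strategy of Lemma~\ref{lem:rate} for the remaining $T$ rounds.

Since $\delta<1$, some run of the sampler ends with an $\eps$-approximation $S$ of size at most $k$. Fix such a run. The set $G_{1,-1}$ contains exactly the first $T$ points, so $|a-|S|/2|\le\eps|S|$. As $pn=2a$ and $\eps\le1/4$, this gives
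\[
|S|\le4a,\qquad\bigl||S|-pn\bigr|\le2\eps|S| .
\]
The approximation guarantee extends to $G$, the complement of a member of $\cM_s$. So every $h\in\cM_s\cup\{G\}$ satisfies
\[
\Bigl|\sum_{t\in S}h(x_t)-p\sum_{t\le n}h(x_t)\Bigr|\le\eps|S|+\bigl||S|-pn\bigr|\le12\eps a .
\]
By the choice of $p$, the first $T$ rounds contribute zero to the difference on the left. Lemma~\ref{lem:rate} now gives $c_sa^{\alpha_s}\le12\eps a$. Hence
\[
k\ge a\ge\Bigl(\frac{c_s}{12\eps}\Bigr)^{1/(1-\alpha_s)}=\Bigl(\frac{c_s}{12\eps}\Bigr)^{2-2^{-s}}.\qedhere
\]
\end{proof}

\end{document}
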